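# OPTIMAL BOUNDS FOR MULTISTATE CONTROL PROBLEMS WITH TWO UNORDERED ANISOTROPIC MATERIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixtures of two anisotropic conductors $A$, $B$ (symmetric, with fixed orientations) without assuming that one is greater than the other. In every dimension and for prescribed proportions, we compute the least value of the sum of two energies and show that a laminate of finite rank attains it. In dimension three, when the proportions may vary, we prove that every mixture lies between two Hashin–Shtrikman sequential laminates. For free proportions in dimension three and $B-A$ invertible, we also give an explicit set of laminates which equals the $H$-closure if and only if the cofactor matrices of $A$ and $B$ are ordered. For every such pair, ordered or not, this set contains all the mixtures which can be diagonalized together with $A$ and $B$.

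**Key words.** control in the coefficients, $H$-closure, non-well-ordered materials, laminates

**AMS subject classifications.** 49K20, 49J45, 35B27

**1. Introduction.** We are interested in the best way of distributing two anisotropic materials in a body which has to work under several loads. The model problem is

$$\min_{S\in\mathcal A(\Omega)}J(y_1,\dots,y_k),\tag{1.1}$$

where the states are given by

$$-\operatorname{div}S\nabla y_i=f_i\ \text{ in }\Omega,\qquad y_i\in H^1_0(\Omega),\quad 1\le i\le k.\tag{1.2}$$

The set $\Omega\subset\mathbf R^N$, $N\ge2$, is open and bounded, and $f_i\in H^{-1}(\Omega)$. The controls are the $H$-limits of fields taking only two values $A$, $B$, both symmetric and positive definite, possibly with a restriction on their amounts. Such a limit is characterized by $S(x)\in G_{\theta(x)}$, where $G_\theta$ is the set of effective matrices of the mixtures containing a proportion $\theta$ of $B$. Thus (1.1) is explicit only insofar as one knows $G_\theta$ or, when the amounts are free, the $H$-closure $G=\bigcup_\theta G_\theta$.

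Casado-Díaz, Couce-Calvo, and Martín-Gómez [8] derived optimality conditions for general $H$-closed control sets by inserting small inclusions of arbitrary shape. They pointed out two obstacles to the use of these conditions: the $H$-closure is seldom known, and neither is the best shape of the inclusion.

Put $D=B-A$. When $D$ is positive definite the materials are called well ordered, and $G_\theta$ is known ([12], [14], [21] for isotropic materials, [17], [10] in general). It is defined by the Wiener bounds

$$\big((1-\theta)A^{-1}+\theta B^{-1}\big)^{-1}\le S\le(1-\theta)A+\theta B\tag{1.3}$$

and the Hashin–Shtrikman trace bounds

$$\theta\,A:(S-A)^{-1}\le A:D^{-1}+1-\theta,\qquad(1-\theta)\,B:(B-S)^{-1}\le B:D^{-1}-\theta.\tag{1.4}$$

The extremal mixtures are the sequential laminates, as in well-ordered elasticity [3].

Two anisotropic materials are often not ordered, and then much less is known. One state can be treated with simple laminates [22]. The plane case is understood (see [18], [11], the discussion in [16], and [23, section 6]). Bounds for anisotropic phases in any dimension are given in [18], and related results for one elastic load in [2], [9]. For $N\ge3$ we know of no optimal lower bound for several loads which applies to an arbitrary pair. Nor is there a general principle which reduces the question to laminates: when several contrasts are considered at once, there are two-phase composites which no laminate reproduces [7], [23].

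The contents of the paper are the following.

In section 3 we consider two loads, with $N$, $A$, $B$, $\theta$ arbitrary. Theorem 3.3 gives

$$\min_{S\in G_\theta}(S\xi_1\cdot\xi_1+S\xi_2\cdot\xi_2)$$

by a finite-dimensional formula and shows that a laminate of finite rank attains it. The lower bound comes from the translation method. The new point is its attainability, which we prove by a reduction of rank on complex moment matrices.

Section 4 contains a family of trace inequalities. We use them in section 5 to treat any number of loads. Theorem 5.1 states that, if $D$ has at most one negative eigenvalue, every $S\in G$ satisfies

$$S_-\le S\le S_+,$$

where $S_-$ and $S_+$ are sequential laminates with matrix $A$ and $B$, respectively. Their proportions may differ from those of $S$. In dimension three the hypothesis always holds after exchanging the names of the materials if necessary. So the Hashin–Shtrikman structures are extremal in $G$ for *every* pair of three-dimensional conductors.

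In section 6 we take $N=3$ and $D$ invertible. Let $K$ consist of $A$, $B$, and the matrices which, for some $\theta\in(0,1)$, satisfy (1.3) and either both inequalities (1.4) or both reversed inequalities. Theorem 6.3 shows that

$$G=K\iff\operatorname{cof}A\le\operatorname{cof}B\ \text{ or }\ \operatorname{cof}B\le\operatorname{cof}A.$$

Without this condition, $G$ and $K$ still have the same elements among the matrices which are diagonal together with $A$ and $B$. We do not determine the remaining elements of $G$ in that case, and we do not determine $G_\theta$.

In section 7 we apply these results to (1.1) and to the choice of the inclusions in [8].

**2. Notation.** For real matrices we write $X:Y=\operatorname{tr}(X^tY)$, $|X|^2=X:X$, and $X[v]=Xv\cdot v$. The conjugate transpose is denoted by $*$. Inequalities between symmetric or Hermitian matrices are understood in the sense of forms, and $[X,Y]=\{Z:X\le Z\le Y\}$. Eigenvalues are counted with multiplicity.

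For $N=3$ and $X$ symmetric, the cofactor matrix satisfies

$$X[v]\,X[w]-(Xv\cdot w)^2=(\operatorname{cof}X)[v\times w],\tag{2.1}$$

and $0\le X\le Y$ implies $\operatorname{cof}X\le\operatorname{cof}Y$.

If $X\le Y$ are invertible and have the same signature, the monotonicity of the eigenvalues shows that all the elements of $[X,Y]$ are invertible and have that signature. Differentiating the inverse along the segment, we get

$$Y^{-1}\le X^{-1}.\tag{2.2}$$

A periodic mixture is a field $a=A+\chi D$, with $\chi$ a characteristic function which is periodic with respect to some lattice. The mean value is written $\langle\cdot\rangle$, and $\theta=\langle\chi\rangle$. We denote by $E$ the periodic matrix field whose columns are gradients, such that $\langle E\rangle=I$ and the columns of $aE$ are divergence free. The effective matrix is $S=\langle aE\rangle=\langle E^taE\rangle$, and $G_\theta$ is the closure of the set of these matrices.

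We use the following standard facts (see [1], [5], [20], [22]). The set $\{(\theta,S):S\in G_\theta\}$ is compact and stable under lamination, and its elements satisfy (1.3). The limits (weak-$*$ and $H$) of the sequences $(\chi_n,A+\chi_nD)$ on $\Omega$ are exactly the measurable pairs with $S(x)\in G_{\theta(x)}$ a.e. A linear change of variables replaces $A,B,S$ by $TAT^t$, $TBT^t$, $TST^t$.

If $S$ is the laminate of $S_1,S_2$ with proportions $\rho,1-\rho$ and normal $n$, then

$$S[\rho\eta_1+(1-\rho)\eta_2]\le\rho S_1[\eta_1]+(1-\rho)S_2[\eta_2]\quad\text{when }\eta_1-\eta_2\in\mathbf Rn.\tag{2.3}$$

A laminate of finite rank is obtained from $A$ and $B$ by finitely many such operations.

We set $\Delta_A=\{M\ge0:A:M=1\}\subset[0,A^{-1}]$, and define $\Delta_B$ in the same way. Suppose that $S_1-A$ is invertible, $0<\rho\le1$, and $M\in\Delta_A$. By Tartar's formula [21], at most $N$ successive laminations with $A$ produce a mixture $S$ containing a proportion $\rho$ of $S_1$ and such that

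$$\rho(S-A)^{-1}=(S_1-A)^{-1}+(1-\rho)M.\tag{2.4}$$

For $M\in[0,A^{-1}]$ the matrix $I+MD$ is invertible. Indeed, $B\ge\varepsilon A$ with $0<\varepsilon<1$ gives $M^{1/2}DM^{1/2}\ge-(1-\varepsilon)I$. So we can define

$$S(\theta,M)=A+\theta D\big(I+(1-\theta)MD\big)^{-1}.$$

The sequential laminates with matrix $A$ and with matrix $B$ form the subsets of $G_\theta$

$$L^A_\theta=\{S(\theta,M):M\in\Delta_A\},\qquad L^B_\theta=\{B-(1-\theta)D(I-\theta MD)^{-1}:M\in\Delta_B\}.$$

**3. Two loads and prescribed proportions.** In this section $A$, $B$, and $N$ are arbitrary. We join two real vectors into $\zeta=\xi_1+i\xi_2$, so that $\zeta^*S\zeta=S[\xi_1]+S[\xi_2]$.

DEFINITION 3.1. *A moment pair is a pair $X=(X_A,X_B)$ of nonnegative Hermitian matrices of order $N+1$,*

$$X_a=\begin{pmatrix}m_a&z_a^*\\ z_a&Z_a\end{pmatrix},\qquad a=A,B,$$

*such that $m_A+m_B=1$ and, with $z=z_A+z_B$, the covariance $Z_A+Z_B-zz^*$ is real. Its proportion is $m_B$, its mean is $z$, and its energy is $e(X)=\operatorname{tr}(AZ_A+BZ_B)$.*

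LEMMA 3.2. *For every moment pair $X$ there is a laminate $S$ of finite rank, with proportion $m_B$, such that $z^*Sz\le e(X)$.*

*Proof.* If one of the masses vanishes, say $m_A=0$, then $z_A=0$ and $Z_B\ge zz^*$, so we can take $S=B$. We therefore assume that both are positive. Let $p,q\ge1$ be the ranks of $X_A,X_B$. We argue by induction on $r=p+q$.

If $r=2$, then $Z_a=m_au_au_a^*$ with $u_a=z_a/m_a$. The covariance is $m_Am_B(u_B-u_A)(u_B-u_A)^*$. Since it is real, $u_B-u_A$ is a complex multiple of a real vector $n\ne0$. We laminate $A$ and $B$ with normal $n$ and apply (2.3) to the real and imaginary parts.

Let $r\ge3$, and call $R$ the covariance. We have

$$T(X_A+X_B)T^*=\begin{pmatrix}1&0\\0&R\end{pmatrix},\qquad T=\begin{pmatrix}1&0\\-z&I\end{pmatrix}.$$

The range of this real matrix has a real basis and has dimension $m\le r$.

Consider the Hermitian pairs $\dot X=(\dot X_A,\dot X_B)$ such that the range of $\dot X_a$ is contained in that of $X_a$. They form a real vector space of dimension $p^2+q^2$. The range of $T(\dot X_A+\dot X_B)T^*$ lies in the $m$-dimensional space above. Requiring this matrix to be real, with first entry zero, thus imposes at most $m(m-1)/2+1$ real linear conditions. Since

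$$p^2+q^2\ge\frac{r^2}2>\frac{r(r-1)}2+1,$$

there is $\dot X\ne0$ such that

$$T(\dot X_A+\dot X_B)T^*=\begin{pmatrix}0&n^t\\ n&R_1\end{pmatrix},\qquad n,\ R_1\text{ real}.$$

The values of $s$ for which both components of $X^s=X+s\dot X$ are nonnegative form a closed interval. It contains $0$ in its interior and is different from $\mathbf R$. For these values $X^s$ is a moment pair, because its mean is $z+sn$ and its covariance is $R+sR_1-s^2nn^t$. At a finite endpoint the sum of the ranks is less than $r$, so the lemma holds there.

Suppose that the interval is bounded. Then $X$ is a convex combination of the two endpoint pairs, whose means differ by a multiple of $n$. We laminate the two corresponding laminates with the same weights and normal $n$ (any normal if $n=0$). Since proportion, mean, and energy are linear in $X$, inequality (2.3) gives the result.

If the interval is unbounded, we can change the sign of $\dot X$ and assume that it is $[s_0,\infty)$, $s_0<0$. Then $\dot X_A,\dot X_B\ge0$. Their first entries add up to zero, and so their first rows vanish. Hence $X^{s_0}$ has the same proportion and mean as $X$, and $e(X^{s_0})\le e(X)$. The laminate associated with $X^{s_0}$ serves for $X$. $\square$

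THEOREM 3.3. *For $0<\theta<1$ and $\zeta=\xi_1+i\xi_2\in\mathbf C^N$, the function*

$$g(\theta,\zeta)=\min_{S\in G_\theta}\big(S[\xi_1]+S[\xi_2]\big)$$

*is given by*

$$g(\theta,\zeta)=\sup_\Lambda\ \zeta^*\Big(\big((1-\theta)(A-i\Lambda)^{-1}+\theta(B-i\Lambda)^{-1}\big)^{-1}+i\Lambda\Big)\zeta,\tag{3.1}$$

*where $\Lambda$ runs over the real skew-symmetric matrices such that $A-i\Lambda>0$ and $B-i\Lambda>0$. The minimum is attained by a laminate of finite rank.*

*Proof.* Let $\mu$ be the least energy of the moment pairs with proportion $\theta$ and mean $\zeta$. It is attained because $e$ is coercive.

Given a periodic mixture, put $u=E\zeta=\zeta+\nabla w$ and

$$X_B=\Big\langle\chi\binom1u\binom1u^{*}\Big\rangle,\qquad X_A=\Big\langle(1-\chi)\binom1u\binom1u^{*}\Big\rangle.$$

The covariance $\langle\nabla w\nabla w^*\rangle$ is real by Parseval's formula, and $e(X)=\zeta^*S\zeta$. Thus $g\ge\mu$. By Lemma 3.2, $g=\mu$ and a laminate of finite rank attains this value.

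It remains to compute $\mu$. For $\Gamma$ real and skew-symmetric, let $h(\Gamma)$ be the infimum of $e$ over the nonnegative pairs with masses $1-\theta,\theta$ and mean $\zeta$ whose covariance has imaginary part $\Gamma$. The function $h$ is convex and nonnegative. It is finite everywhere, because every skew-symmetric matrix is the imaginary part of a nonnegative Hermitian one. So it has a subgradient at $0$, which gives $\mu=\max_\Lambda d(\Lambda)$ with

$$d(\Lambda)=\inf\big\{\operatorname{tr}\big((A-i\Lambda)Z_A+(B-i\Lambda)Z_B\big)\big\}+i\zeta^*\Lambda\zeta.$$

Here the only restrictions are $z_A+z_B=\zeta$ and $Z_a\ge z_az_a^*/m_a$.

We have $d(\Lambda)=-\infty$ unless $A-i\Lambda$ and $B-i\Lambda$ are nonnegative. When both are positive definite, we take $Z_a=z_az_a^*/m_a$ and minimize in $z_A$, obtaining the expression in (3.1). Finally, $d$ is concave and $d(0)$ is finite. Replacing a maximizer $\Lambda$ by $s\Lambda$ and letting $s\uparrow1$ shows that the positive definite case already gives the supremum. $\square$

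*Remark 3.4.* For $N=3$, write $\Lambda x=\lambda\times x$. Then (3.1) is a concave maximization over the intersection of the two ellipsoids $A[\lambda]<\det A$ and $B[\lambda]<\det B$. For results of this kind in the plane, see [13], [11]. The dimension count in Lemma 3.2 is the one used in semidefinite programming by Barvinok [6] and Pataki [19]. What makes it useful here is that the perturbation can be chosen to move only the real part of the mean, so that each step is a lamination.

**4. Trace inequalities.** In this section we assume that $D$ is invertible and $0<\theta<1$. For $M\in[0,A^{-1}]$ we put

$$M'=M(I+DM)^{-1}=(I+MD)^{-1}M.$$

This matrix is symmetric, has the same kernel as $M$, and satisfies

$$D^{-1}-M'=D^{-1}(D^{-1}+M)^{-1}D^{-1}.\tag{4.1}$$

In terms of the $Y$-tensor of [15], $M=(A+Y)^{-1}$ and $M'=(B+Y)^{-1}$.

LEMMA 4.1. *The map $M\mapsto S=S(\theta,M)$ is a homeomorphism from $[0,A^{-1}]$ onto the set defined by (1.3), and $M\mapsto M'$ is a homeomorphism onto $[0,B^{-1}]$. The matrices $S-A$, $B-S$, $D^{-1}+M$, $D^{-1}-M'$ are invertible and have the signature of $D$. Moreover,*

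$$(S-A)^{-1}-D^{-1}=\frac{1-\theta}\theta(D^{-1}+M),\qquad(B-S)^{-1}-D^{-1}=\frac\theta{1-\theta}(D^{-1}-M').\tag{4.2}$$

*Exchanging the materials exchanges $M$ and $M'$. In particular, $S\in L^B_\theta$ if and only if $M'\in\Delta_B$.*

*Proof.* The matrix $D^{-1}+sM$ is invertible for $0\le s\le1$, and so it has the signature of $D$. By definition,

$$\theta(S-A)^{-1}=D^{-1}+(1-\theta)M,$$

which is the first formula in (4.2). The values $M=0$ and $M=A^{-1}$ give the two bounds in (1.3), and the first assertion follows from (2.2).

For invertible $M$ we have $(M')^{-1}=M^{-1}+D$. So $M^{-1}\ge A$ is equivalent to $(M')^{-1}\ge B$. The second assertion follows by continuity, the inverse map being given by the same formula with $-D$.

If $P=(S-A)^{-1}-D^{-1}$, then $B-S=DP(S-A)$. Hence $(B-S)^{-1}=D^{-1}+D^{-1}P^{-1}D^{-1}$, and (4.1) gives the second formula in (4.2). This is the first formula for the exchanged materials, which proves the remaining statements. $\square$

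LEMMA 4.2. *Let $X_0$ be either zero, or a symmetric invertible matrix with exactly one negative eigenvalue and $\operatorname{tr}X_0^{-1}\le-1$. If $X\ge X_0$, then for every real square matrix $V$*

$$Q_X(V):=\operatorname{tr}\big(V^t(I+X)V\big)+(\operatorname{tr}V)^2-\operatorname{tr}(V^2)\ge0.$$

*Proof.* We can assume $X=X_0=\operatorname{diag}(x_1,\dots,x_N)$. Then

$$Q_X(V)=\sum_jx_jV_{jj}^2+\Big(\sum_jV_{jj}\Big)^2+\sum_{j<l}\big((1+x_j)V_{jl}^2+(1+x_l)V_{lj}^2-2V_{jl}V_{lj}\big).$$

The case $X_0=0$ is clear. Otherwise let $x_N<0$, so that $1+\sum_{j<N}1/x_j\le1/|x_N|$. Writing $V_{NN}=\operatorname{tr}V-\sum_{j<N}V_{jj}$, the Cauchy–Schwarz inequality gives

$$|x_N|V_{NN}^2\le(\operatorname{tr}V)^2+\sum_{j<N}x_jV_{jj}^2.$$

For $j<N$ we also have $1+1/x_j+1/x_N\le0$, which means $(1+x_j)(1+x_N)\ge1$. Thus each term of the last sum in $Q_X$ is nonnegative. $\square$

PROPOSITION 4.3. *Let $S(\theta,M)\in G_\theta$ and let $\Sigma$ be symmetric.*

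(i) *If $D$ has exactly one negative eigenvalue, $0\le\Sigma\le A$, and $\Sigma:D^{-1}\le-1$, then $\Sigma:M\le1$.*

(ii) *If $D$ has exactly one negative eigenvalue, $\Sigma\ge B$, and $\Sigma:D^{-1}\le1$, then $\Sigma:M'\ge1$.*

(iii) *If $N=3$, $0\le\Sigma\le A$, $\det\Sigma=0$, and $\operatorname{cof}\Sigma\le\operatorname{cof}B$, then $\Sigma:M\le1$.*

(iv) *If $D>0$, then $A:M\le1\le B:M'$.*

*Proof.* By continuity it suffices to consider a periodic mixture. Put $F=\theta E(S-A)^{-1}$. Since $S-A=D\langle\chi E\rangle$, the average of $F$ over the phase $B$ is $D^{-1}$. As $\langle F\rangle=D^{-1}+(1-\theta)M$, its average over the phase $A$ is $D^{-1}+M$. Therefore

$$F-\langle F\rangle=-(\chi-\theta)M+W,\qquad aF-\langle aF\rangle=(\chi-\theta)(I-AM)+aW,\tag{4.3}$$

where $W$ has zero average over each phase. The columns of the first field are gradients and those of the second are divergence free. Their orthogonality gives

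$$\langle W^taW\rangle=\theta(1-\theta)\,M(I-AM).\tag{4.4}$$

*Lower bounds.* Let $0\le\Sigma\le A$ and $q(U)=(\operatorname{tr}U\Sigma)^2-\operatorname{tr}(U\Sigma U\Sigma)$. This form vanishes on matrices of rank one, so $\langle q(F-\langle F\rangle)\rangle=0$. By (4.3), this says $\langle q(W)\rangle=-\theta(1-\theta)q(M)$. Suppose that

$$\operatorname{tr}(\Sigma U^taU)+q(U)\ge0\quad\text{for all }U\text{ and for }a=A,B.\tag{4.5}$$

Taking $U=W$, averaging, and using (4.4), we find

$$\Sigma:M-(\Sigma:M)^2\ge\operatorname{tr}\big(\Sigma M(A-\Sigma)M\big)\ge0.$$

Hence $\Sigma:M\le1$, and we only have to check (4.5).

In (i), assume first that $\Sigma$ is invertible. A change of variables reduces it to $I$, and (4.5) becomes $Q_{a-I}\ge0$. This follows from Lemma 4.2, because $A-I\ge0$ and $B-I\ge D$. The same argument with $\Sigma=A$ gives the first inequality in (iv).

If $\Sigma$ is singular, take coordinates with $A=I$ and $D$ diagonal, its negative entry $d_N\in(-1,0)$ being the last. For small $\eta>0$, the matrix $\Sigma_1=\operatorname{diag}(\eta,\dots,\eta,1)$ satisfies the hypotheses of (i). We apply the result to $(1-\varepsilon)\Sigma+\varepsilon\Sigma_1$ and let $\varepsilon\to0$.

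In (iii), write $\Sigma=p_1\otimes p_1+p_2\otimes p_2$ and $w_j=Up_j$. The left side of (4.5) is

$$a[w_1]+a[w_2]+2(p_1\times p_2)\cdot(w_1\times w_2).$$

It is nonnegative, since by (2.1)

$$a[w_1]a[w_2]\ge(\operatorname{cof}\Sigma)[w_1\times w_2]=\big((p_1\times p_2)\cdot(w_1\times w_2)\big)^2.$$

*Upper bounds.* We can assume $\Sigma=I\ge B$. Let $R=I+(I-A)M$, which is invertible for the same reason as $I+DM$, and let $Z=MR^{-1}$. For invertible $M$ we have $Z^{-1}=M^{-1}+I-A\ge(M')^{-1}$. So, by continuity, $Z$ is always symmetric and $Z\le M'$. From (4.3) and (4.4), with $V=aWR^{-1}$,

$$(aF-\langle aF\rangle)R^{-1}=(\chi-\theta)(I-Z)+V,\qquad\langle V^ta^{-1}V\rangle=\theta(1-\theta)Z(I-Z).\tag{4.6}$$

Consider $\tilde q(U)=(N-2)|U|^2+\operatorname{tr}(U^2)-(\operatorname{tr}U)^2$. If $U^tn=0$ with $n\ne0$, and $U_0$ is the compression of $U$ to $n^\perp$, then

$$\tilde q(U)\ge(N-1)|\operatorname{sym}U_0|^2+(N-3)|\operatorname{skew}U_0|^2-(\operatorname{tr}U_0)^2\ge0.$$

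(For $N=2$ the skew part is zero.) By Parseval's formula, $\tilde q$ has nonnegative mean on the first field in (4.6). That is,

$$\theta(1-\theta)\tilde q(I-Z)+\langle\tilde q(V)\rangle\ge0.\tag{4.7}$$

On the other hand,

$$(N-1)\operatorname{tr}(V^ta^{-1}V)-\tilde q(V)=Q_X(V),\qquad X=(N-1)(a^{-1}-I).$$

We have $X\ge0$ for $a=B$, and also for $a=A$ in case (iv). In case (ii), $0<A\le I-D$ gives

$$X\ge X_0:=(N-1)\big((I-D)^{-1}-I\big).$$

This matrix has the signature of $D$, and $\operatorname{tr}X_0^{-1}=(\operatorname{tr}D^{-1}-N)/(N-1)\le-1$. So $Q_X\ge0$ in both phases. With $m=\operatorname{tr}(I-Z)$, (4.6) and (4.7) now yield

$$0\le\tilde q(I-Z)+(N-1)\operatorname{tr}\big(Z(I-Z)\big)=(N-1)m-m^2.$$

Thus $m\le N-1$, and $\operatorname{tr}M'\ge\operatorname{tr}Z\ge1$. $\square$

*Remark 4.4.* Statement (iv) is (1.4). The proof above is the translation method of [21], [14]. That these translations remain useful beyond the ordered range was observed in [4] and developed in [18], and we claim no novelty for it. The point of the next section is that the matrices $\Sigma$ allowed in (i) and (ii) are exactly those needed once $\theta$ may vary.

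**5. Extremality of the sequential laminates.** The following result does not require $D$ to be invertible.

THEOREM 5.1. *Assume that $B-A$ has at most one negative eigenvalue. Then for every $\theta\in[0,1]$ and $S\in G_\theta$ there exist $\theta_-\le\theta\le\theta_+$, $S_-\in L^A_{\theta_-}$, and $S_+\in L^B_{\theta_+}$ such that*

$$S_-\le S\le S_+.$$

*For $N=3$ the assumption is satisfied by every pair of materials, in at least one of its two orders.*

*Proof.* If $D\ge0$ we take $S_-=A$ and $S_+=B$. The cases $\theta=0,1$ are also trivial. If $D$ is singular and has one negative eigenvalue, we approximate $S$ by periodic mixtures, replace $B$ by $B+\varepsilon I$, and pass to the limit by compactness. So we assume that $D$ is invertible with exactly one negative eigenvalue, and that $S=S(\theta,M)$ with $0<\theta<1$.

The set

$$\mathcal C=\{s(D^{-1}+\tilde M)-X:\ s\ge1,\ \tilde M\in\Delta_A,\ X\ge0\}$$

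is convex. It is also closed: if a bounded sequence in $\mathcal C$ had $s\to\infty$, we would get $D^{-1}+\tilde M\ge0$ for some $\tilde M\in\Delta_A$, against Lemma 4.1.

Suppose that $D^{-1}+M\notin\mathcal C$. Then there is a symmetric $\Sigma\neq0$ such that $\Sigma:(D^{-1}+M)$ is greater than the supremum of $\Sigma:Y$ over $Y\in\mathcal C$. Since this supremum is finite, $\Sigma\ge0$. We normalize by $\max_{\tilde M\in\Delta_A}\Sigma:\tilde M=1$, which implies $\Sigma\le A$. Finiteness also gives $\Sigma:D^{-1}+1\le0$, and the supremum is then $\Sigma:D^{-1}+1$. Therefore $\Sigma:M>1$, which contradicts Proposition 4.3(i). We have proved

$$D^{-1}+M\le s_-(D^{-1}+M_-)\quad\text{for some }s_-\ge1,\ M_-\in\Delta_A.\tag{5.1}$$

In the same way, the set

$$\{s(D^{-1}-\tilde M)-X:\ s\ge1,\ \tilde M\in\Delta_B,\ X\ge0\}$$

is closed and convex. If it did not contain $D^{-1}-M'$, separation would give $\Sigma\ge0$ such that, with $\nu=\min_{\tilde M\in\Delta_B}\Sigma:\tilde M$,

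$$\Sigma\ge\nu B,\qquad\Sigma:D^{-1}\le\nu,\qquad\Sigma:M'<\nu.$$

The last inequality forces $\nu>0$, and then $\Sigma/\nu$ contradicts Proposition 4.3(ii). Hence

$$D^{-1}-M'\le s_+(D^{-1}-M_+')\quad\text{for some }s_+\ge1,\ M'_+\in\Delta_B.\tag{5.2}$$

We define $\theta_-\le\theta\le\theta_+$ by

$$\frac{1-\theta_-}{\theta_-}=s_-\frac{1-\theta}\theta,\qquad\frac{\theta_+}{1-\theta_+}=s_+\frac\theta{1-\theta},$$

and take $S_\pm=S(\theta_\pm,M_\pm)$. By (4.2), inequalities (5.1) and (5.2) read

$$(S-A)^{-1}\le(S_--A)^{-1},\qquad(B-S)^{-1}\le(B-S_+)^{-1}.$$

All these matrices have the signature of $D$, so (2.2) gives $S_-\le S\le S_+$.

For the last assertion, a symmetric matrix of order three cannot have two positive and two negative eigenvalues. $\square$

*Remark 5.2.* In dimension three, the material which conducts better in two of the three principal directions of $B-A$ takes the role of the better conductor, however poor it may be in the third direction.

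**6. The $H$-closure in dimension three.** We now assume that $N=3$ and $D$ is invertible.

DEFINITION 6.1. *We denote by $K$ the set formed by $A$, $B$, and the matrices $S(\theta,M)$ with $0<\theta<1$ and*

$$M\in[0,A^{-1}],\qquad(A:M-1)(B:M'-1)\le0.\tag{6.1}$$

By Lemma 4.1, this is the set described in the introduction, and it does not depend on the order of the materials.

LEMMA 6.2. *Let $M=(1-\kappa)M_A+\kappa M_B$, with $0\le\kappa\le1$, $M_A\in\Delta_A$, and $M_B\in[0,A^{-1}]$ such that $M_B'\in\Delta_B$. Then $S(\theta,M)$ is a laminate of finite rank with proportion $\theta$. Every $M$ satisfying (6.1) has this form.*

*Proof.* Define $\theta_1$ by $1-\theta_1=\kappa(1-\theta)$. We apply (2.4) to $S_1=S(\theta_1,M_B)\in L^B_{\theta_1}$, with $\rho=\theta/\theta_1$ and the matrix $M_A$. The resulting laminate satisfies

$$\theta(S-A)^{-1}=D^{-1}+(1-\theta_1)M_B+(\theta_1-\theta)M_A=D^{-1}+(1-\theta)M.$$

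If (6.1) holds, then $M\ne0$. Let $\lambda_*\ge1$ be the largest number with $\lambda_*M\le A^{-1}$. There is $x\ne0$ with $\lambda_*MAx=x$, and this implies $(\lambda_*M)'Bx=x$. So the continuous functions $A:\lambda M$ and $B:(\lambda M)'$ vanish at $\lambda=0$ and are at least $1$ at $\lambda_*$. By (6.1), they take the value $1$ at points $\lambda_A,\lambda_B$ such that $1$ lies between them. We choose $M_A=\lambda_AM$ and $M_B=\lambda_BM$. $\square$

THEOREM 6.3. *Let $N=3$ and let $B-A$ be invertible. Then $K\subset G$, and all the elements of $K$ are laminates of finite rank. Moreover, we have the following:*

(i) *$G=K$ if and only if $\operatorname{cof}A\le\operatorname{cof}B$ or $\operatorname{cof}B\le\operatorname{cof}A$.*

(ii) *If $S\in G$ and $TAT^t$, $TBT^t$, $TST^t$ are diagonal for some invertible $T$, then $S\in K$. No condition on the cofactors is needed here.*

*Proof.* The first statement is Lemma 6.2. After exchanging the materials if necessary and changing variables, we have

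$$A=I,\qquad B=\operatorname{diag}(b_1,b_2,b_3),\qquad b_1\ge b_2\ge b_3,\quad b_2>1,$$

with $S$ diagonal in case (ii). The cofactors are ordered if and only if $b_2b_3\ge1$. If $b_3>1$, Proposition 4.3(iv) gives $G=K$. So we assume $b_3<1$, and put $d_j=b_j-1$ and $\tau=\operatorname{tr}D^{-1}+1$. Note that $B:D^{-1}-1=\tau+1$.

*Step 1. Changing the proportion.* Fix $S=S(\theta,M)$ with $0<\theta<1$. For $t>0$ let

$$M_t=t(D^{-1}+M)-D^{-1},\qquad M'_t=D^{-1}-t^{-1}(D^{-1}-M').$$

By (4.2), these are the matrices which represent the same $S$ when $\theta/(1-\theta)$ is multiplied by $t$. The Wiener bounds for the new proportion hold exactly when $t$ belongs to

$$\mathcal I=\{t>0:0\le M_t\le I\}=\{t>0:0\le M'_t\le B^{-1}\}.$$

This interval contains $1$. It is compact, because $D^{-1}$ has a positive eigenvalue and $D^{-1}+M$ has a negative one. Define

$$\varphi(t)=\operatorname{tr}M_t-1,\qquad\psi(t)=B:M_t'-1.$$

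Then $S\notin K$ if and only if $\varphi,\psi$ are both positive on all of $\mathcal I$ or both negative on all of $\mathcal I$. We will use the identities

$$\begin{aligned}\Sigma:M_t-1&=t\,(\Sigma:M-1)&&\text{if }\Sigma:D^{-1}=-1,\\ \Sigma:M'_t-1&=t^{-1}(\Sigma:M'-1)&&\text{if }\Sigma:D^{-1}=1.\end{aligned}\tag{6.2}$$

We also need the following observation. If $X\ge0$, $Xv=0$, $v\ne0$, $c\ne0$, and $c\,D^{-1}[v]\ge0$, then

$$\inf\{X[u]:D^{-1}[u]=c\}=0.\tag{6.3}$$

Indeed, for $u_h=v+hcD^{-1}v$ and small $h>0$, we have $X[u_h]=O(h^2)$ and $cD^{-1}[u_h]\ge hc^2|D^{-1}v|^2$. It suffices to normalize $u_h$.

*Step 2. If $S\in G_\theta$, the functions cannot both be negative on $\mathcal I$.* Suppose that they are. By Proposition 4.3(ii) with $\Sigma=B$, we must have $\tau+1>0$.

Let $t_1=\max\mathcal I$. Since $\varphi(t_1)<0$, we have $M_{t_1}<I$, and so $M_t$ ceases to be nonnegative after $t_1$. Its derivative $D^{-1}+M$ is therefore not positive definite on $\operatorname{Ker}M_{t_1}$. Hence there is $v\ne0$ in $\operatorname{Ker}M_{t_1}=\operatorname{Ker}M'_{t_1}$ such that

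$$D^{-1}[v]=t_1(D^{-1}+M)[v]\le0.$$

If $D^{-1}[u]=-(\tau+1)$, the matrix $\Sigma=B+u\otimes u$ satisfies $\Sigma:D^{-1}=1$. Proposition 4.3(ii) and (6.2) give $\psi(t_1)\ge-M'_{t_1}[u]$. By (6.3), $\psi(t_1)\ge0$, a contradiction.

*Step 3. If $S\in G_\theta$ and $b_2b_3\ge1$, they cannot both be positive on $\mathcal I$.* Suppose that they are. By Proposition 4.3(i) with $\Sigma=I$, we have $\tau>0$. Let $t_0\in(0,1]$ be the least $t>0$ such that $M_t\ge0$. As in Step 2, there is $v\ne0$ in $\operatorname{Ker}M_{t_0}$, now with $D^{-1}[v]\ge0$.

Let $D^{-1}[u]=\tau$ and $\Sigma=I-u\otimes u$, so that $\Sigma:D^{-1}=-1$. We claim that

$$\Sigma:M\le1.\tag{6.4}$$

For $|u|\le1$ this is Proposition 4.3(i). For $|u|>1$ we have $\Sigma\le\Sigma_0=I-u\otimes u/|u|^2$. Since $\operatorname{cof}\Sigma_0\le I\le\operatorname{cof}B$, Proposition 4.3(iii) applies to $\Sigma_0$, and (6.4) follows.

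From (6.2) and (6.4) we get $\varphi(t_0)\le M_{t_0}[u]$, and then $\varphi(t_0)\le0$ by (6.3). This implies $M_{t_0}\le I$, so $t_0\in\mathcal I$, a contradiction. Steps 2 and 3 prove that $G=K$ when the cofactors are ordered.

*Step 4. Proof of* (ii). Now $M$ is diagonal. By Step 2, we only have to exclude that both functions are positive on $\mathcal I$. In that case $\tau>0$, and we define $t_0$ as in Step 3. The first two diagonal entries of $M_t$ increase with $t$ and the third decreases. Hence $(M_{t_0})_{ll}=0$ for some $l\in\{1,2\}$. Let $j$ be the other element of $\{1,2\}$.

If $b_jb_3\ge1$, take $u=\sqrt{\tau d_l}\,e_l$. The proof of (6.4) remains valid, because $\operatorname{cof}\Sigma_0=e_l\otimes e_l\le\operatorname{cof}B$. We obtain $\varphi(t_0)\le M_{t_0}[u]=0$, and the same contradiction as before.

If $b_jb_3<1$, let $\Sigma_0=B-b_le_l\otimes e_l$. Then $\operatorname{cof}\Sigma_0\le I$, and Proposition 4.3(iii), with the materials exchanged, gives $\Sigma_0:M'\le1$. Also,

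$$\Sigma_0:D^{-1}-1=\frac{b_jb_3-1}{d_jd_3}>0.$$

So there is $c>0$ such that $\Sigma=\Sigma_0-c\,e_l\otimes e_l$ satisfies $\Sigma:D^{-1}=1$, and clearly $\Sigma:M'\le1$.

For $i=1,2$ we have $(M'_{t_0})_{ii}=(M_{t_0})_{ii}/(1+d_i(M_{t_0})_{ii})$. These entries are nonnegative, and the one with $i=l$ vanishes. The third entry of $M_t'$ decreases with $t$, so it is also nonnegative at $t_0\le1$. By (6.2),

$$B:M'_{t_0}=\Sigma:M'_{t_0}\le1.$$

Thus $t_0\in\mathcal I$ and $\psi(t_0)\le0$, a contradiction.

*Step 5. If $b_2b_3<1$, then $G\ne K$.* In this case $1+1/d_2+1/d_3>0$, and so $\tau>0$. Put

$$v_\omega=(\cos\omega,0,\sin\omega),\qquad\Pi_\omega=I-v_\omega\otimes v_\omega,\qquad\beta_\omega=b_1\sin^2\omega+b_3\cos^2\omega.$$

The compression of $B$ to $v_\omega^\perp$ has eigenvalues $b_2$ and $\beta_\omega$. Hence, for $y>0$,

$$B:\Big(\frac{\Pi_\omega}{1+y}\Big)'-1=\frac{b_2\beta_\omega-y^2}{(b_2+y)(\beta_\omega+y)}.\tag{6.5}$$

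The function $b_2\beta_\omega$ equals $1$ at some $\omega_0\in(0,\pi/2)$, with positive derivative. Moreover,

$$D^{-1}[v_{\omega_0}]=\frac{(b_2-1)(\beta_{\omega_0}-1)}{\det D}>0.$$

For small $h>0$ we define

$$M_A=\frac12\Pi_{\omega_0+h},\qquad M_B=\frac{\Pi_{\omega_0-h}}{1+\sqrt{b_2\beta_{\omega_0-h}}}.$$

Then $M_A\in\Delta_A$ and, by (6.5), $B:M_A'>1$ and $M_B'\in\Delta_B$.

Let $u$ be a multiple of $v_{\omega_0+h}$ with $D^{-1}[u]=\tau$, and let $\Sigma=I-u\otimes u$. We have $\Sigma:M_A=1$. Furthermore, $\operatorname{tr}M_B\ge1+ch$ for some $c>0$, whereas $M_B[u]=O(h^2)$. We fix $h$ so small that $\Sigma:M_B>1$.

Take $M=(1-\kappa)M_A+\kappa M_B$ with $0<\kappa<1$. By Lemma 6.2, $S=S(\theta,M)\in G$. For every $t\in\mathcal I$, (6.2) gives

$$\varphi(t)\ge\Sigma:M_t-1=t\kappa\,(\Sigma:M_B-1)>0.$$

On the other hand, $M_t[u]\ge0$ forces $t\ge\tau/(\tau+\kappa M_B[u])$, and

$$t\psi(t)=(\tau+1)(t-1)+B:M'-1.$$

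As $\kappa\to0$, the lower bound for $t$ tends to $1$ and $B:M'\to B:M_A'>1$. So $\psi>0$ on $\mathcal I$ for small $\kappa$, and $S\notin K$. $\square$

*Remark 6.4.* By (2.1), $\operatorname{cof}A\le\operatorname{cof}B$ means that on every plane the determinant of $B$ is at least that of $A$. This is weaker than $A\le B$. An example is $A=I$, $B=\operatorname{diag}(2,2,1/2)$, for which Proposition 4.3 gives neither of the inequalities (1.4). The theorem does not say that a mixture satisfies (6.1) with its own proportion, but that it does so with some proportion.

**7. Applications.** We return to the control problem, first for energy functionals and then for the optimality conditions.

*First problem.* Given $0\le V_1\le V_2\le|\Omega|$, let $\mathcal A(\Omega)$ be the set of measurable $S$ such that $S(x)\in G_{\theta(x)}$ a.e. for some measurable $\theta$ with

$$0\le\theta\le1,\qquad V_1\le\int_\Omega\theta\,dx\le V_2.\tag{7.1}$$

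We consider the compliance $\mathcal E(S)=\sum_i\langle f_i,y_i\rangle_{H^{-1},H^1_0}$, with $y_i$ given by (1.2).

PROPOSITION 7.1. (i) *If $k=2$, then for arbitrary $N$, $A$, $B$,*

$$\max_{\mathcal A(\Omega)}\mathcal E=\max_{\theta,\,u_1,u_2}\Big\{2\sum_{j=1}^2\langle f_j,u_j\rangle-\int_\Omega g(\theta,\nabla u_1+i\nabla u_2)\,dx\Big\}.$$

*Here $\theta$ satisfies (7.1), $u_j\in H^1_0(\Omega)$, and $g$ is given by (3.1), with the energies of the pure materials for $\theta=0,1$.*

(ii) *Let $k$ be arbitrary, and let $B-A$ have at most one negative eigenvalue. If $V_2=|\Omega|$, the minimum of $\mathcal E$ is attained by a field with $S(x)\in L^B_{\theta(x)}$ a.e. If $V_1=0$, the maximum is attained by a field with $S(x)\in L^A_{\theta(x)}$ a.e.*

*Proof.* The extrema exist, because $\mathcal A(\Omega)$ is compact and $\mathcal E$ is continuous for the $H$-convergence. We have

$$\mathcal E(S)=\max_{u_j\in H^1_0(\Omega)}\sum_j\Big(2\langle f_j,u_j\rangle-\int_\Omega S[\nabla u_j]\,dx\Big).$$

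For (i), we exchange the two maxima and use Theorem 3.3, with a measurable selection of the minimizer in $G_{\theta(x)}$.

The same formula shows that $\mathcal E$ is nonincreasing in $S$. For (ii), we replace an optimal pair $(\theta,S)$ by a measurable selection of $(\theta_+,S_+)$ or $(\theta_-,S_-)$ from Theorem 5.1. The inequalities $\theta_-\le\theta\le\theta_+$ preserve (7.1) in the respective cases. All these selections exist because the corresponding multifunctions have closed graphs and compact values. $\square$

*Second problem.* The optimality conditions of [8] have the form $C:H\le0$. Here $C$ is the symmetric part of $\sum_i\nabla y_i\otimes\nabla p_i$, with $p_i$ the adjoint states, and $H$ is an admissible direction.

Suppose that the optimal control takes the value $A$ at a point, and that $B$ is another admissible material. Theorem 4.5 of [8] provides a direction $H_T$ for each bounded set $T$ of positive measure in a linear subspace. By construction,

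$$H_T=\lim_{\varepsilon\to0}\frac{S_\varepsilon-A}{\theta_\varepsilon},\qquad S_\varepsilon\in G_{\theta_\varepsilon},\quad\theta_\varepsilon\to0.\tag{7.2}$$

In general $H_T$ is not explicit. The sequential laminates, like the ellipsoids, give the explicit directions

$$H(M)=(D^{-1}+M)^{-1},\qquad M\in\Delta_A.$$

PROPOSITION 7.2. *Let $N=3$ and let $B-A$ be invertible. Assume that $C$ is semidefinite or that the cofactors of $A$ and $B$ are ordered. If $C:H(M)\le0$ for all $M\in\Delta_A$, then $C:H_T\le0$ for every $T$.*

*Proof.* We use the notation $H(M)$ for all $M\in[0,A^{-1}]$. If $S=S(\theta,M)$, then $(S-A)/\theta=H((1-\theta)M)$. So, by (7.2), it is enough to show that

$$C:H(M)\le0\tag{7.3}$$

whenever $S(\theta,M)\in G_\theta$ and $0<\theta<1$.

By (4.1), $H(M)=D-DM'D$ is affine in $M'$. The extreme points of $\Delta_B$ are the matrices $n\otimes n/B[n]=(n\otimes n/A[n])'$. Thus (7.3) holds for $M'\in\Delta_B$ as well as for $M\in\Delta_A$.

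If the cofactors are ordered, Theorem 6.3 gives $t$ such that $M_t$ satisfies (6.1). By Lemma 6.2 with the materials exchanged, $M_t'$ is a convex combination of an element of $\Delta_B$ and a matrix $M_A'$ with $M_A\in\Delta_A$. Since $H(M)=tH(M_t)$, we get (7.3).

Otherwise $D$ is indefinite and $C$ is semidefinite. We apply (5.1) and (5.2), exchanging the materials if $D$ has two negative eigenvalues. By (2.2) and (4.1), they place $H(M)$ between positive multiples of two matrices for which (7.3) is already known. One of these two inequalities gives (7.3). $\square$

*Remark 7.3.* By Corollary 4.18 of [8], the classical condition $C:(B-A)\le0$ can fail at an optimal control only where $C$ is positive definite. Proposition 7.2 covers this region. There, in dimension three and for $B-A$ invertible, no inclusion of $B$ gives more information than the explicit directions $H(M)$.
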